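# A Tracy–Widom Threshold for Discarding Derivatives in a Linear Tracking Model

Claude

*Autonomous unpublished manuscript*

**Abstract** – *One proposed remedy for the failure of particle filters in high dimension is to discard the non-informative coordinates of the state. We identify these coordinates in a tracking model with deterministic Taylor dynamics, i.i.d. Gaussian initial derivatives and $n$ position measurements in Gaussian noise. The sampling period $\Delta$ and the variances are fixed, and $n\to\infty$. The model that keeps $d$ coordinates becomes indistinguishable from the full model if and only if $(d-\delta n)/n^{1/3}\to+\infty$. The constant $\delta\in(\Delta,2\Delta)$ is given by a conformal map and does not depend on the variances. In the critical window the posterior covariance is described by the Airy kernel, and the information lost tends to $-\frac12\log F_2$, where $F_2$ is the Tracy–Widom distribution function. At orders $xn$ with $0<x<\delta$, it is described by the discrete sine kernel. For particles drawn from the prior, no truncation compatible with the data lowers the threshold for the number of particles.*

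**Keywords:** Particle filtering, tracking, effective dimension, model order, Airy kernel.

## 1 Introduction

The cost of a particle filter can grow very quickly with the dimension of the state [3]. Bui Quang, Musso and Le Gland [5] studied this on a tracking model whose state consists of a position and its first $d-1$ derivatives. They ended by suggesting that the difficulty might be eased by discarding non-informative dimensions.

In that model there is an obvious way to do so, which is to drop the highest derivatives. This paper asks how many must be kept, and what is gained by dropping the rest.

Suppose that the initial derivatives are i.i.d. Gaussian and that the position is measured $n$ times with period $\Delta$, up to time $T=n\Delta$. The first neglected Taylor term has size $T^d/d!$, which suggests keeping $d\approx eT$ coordinates. The correct number is smaller. For fixed $\Delta$ and fixed variances, we prove the following as $n\to\infty$.

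- The critical order is $\delta n$, which lies strictly between $T$ and $2T$. Above it the data cannot detect the truncation, and below it they detect it with probability tending to one. The transition has width $n^{1/3}$ and is governed by the Tracy–Widom law.
- A derivative of order $xn$, with $0<x<\delta$, loses a positive fraction of its prior variance, but less than half of it.
- With particles drawn from the prior, every truncation that the data do not reject has the same particle threshold as the full model.

Section 2 sets up the model. Section 3 reduces the effect of truncation to one block of the posterior covariance and reviews earlier work. Section 4 contains the main results, Propositions 1 and 3, and their companions. Three lemmas of complex analysis are proved in the appendices.

## 2 The tracking model

The measurements are

$$y_k=\sum_{j\ge0}\frac{(k\Delta)^j}{j!}\,x_0^{(j)}+\epsilon_k,\qquad k=1,\dots,n, \tag{1}$$

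where $x_0^{(j)}\sim\mathcal N(0,\sigma_Q^2)$ and $\epsilon_k\sim\mathcal N(0,\sigma_R^2)$ are all independent. We call (1) the *full model*, or the model of order $\infty$. The *model of order $d$* keeps the terms $j<d$, and is the model of [5]. A bounded nonzero prior mean can be subtracted, provided that a discarded derivative is frozen at its mean.

The positive numbers $\Delta,\sigma_Q,\sigma_R$ are fixed, and $\tau=\sigma_Q^2/\sigma_R^2$. Constants $c,C>0$ do not depend on $n$. We write $O(n^{-\infty})$ for a quantity that is $O(n^{-A})$ for every $A$.

Let $H_{kj}=(k\Delta)^j/j!$ for $1\le k\le n$ and $j\ge0$, and let $H_d$ consist of the first $d$ columns of $H$. Put

$$S_d=I_n+\tau H_dH_d^T,\qquad \mathbb P_d=\mathcal N(0,\sigma_R^2S_d),\qquad \mathcal I_d=\tfrac12\log\det S_d .$$

In the model of order $d$, $\mathbb P_d$ is the law of the data $Y$, and $\mathcal I_d$ is the mutual information between the data and the state. The estimated track is $\hat x_d=(I_n-S_d^{-1})Y$. In the full model, the posterior covariance of the initial state is $\sigma_Q^2(I-M)$, where

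$$M=H^T(HH^T+\tau^{-1}I_n)^{-1}H,\qquad 0\le M\le I. \tag{2}$$

As in [5], the particle approximation $\hat p^N$ of the posterior $p$ consists of $N$ independent draws from the prior, with normalized weights proportional to the likelihood. Given the data, its error is

$$e_N=\sup_{0\le\phi\le1}\mathbb E\,\big|\langle\hat p^N,\phi\rangle-\langle p,\phi\rangle\big|\in[0,1].$$

## 3 The effect of discarding dimensions

### 3.1 The truncation error

Let $V_d\in[0,1]$ be the total variation distance between $\mathbb P_d$ and $\mathbb P_\infty$, and let $L_d=\log(d\mathbb P_d/d\mathbb P_\infty)$. The indicator of Monte Carlo error computed in [5, eq. (12)] is a constant divided by the density of the data. Hence $e^{L_d}$ is also the ratio of the full indicator to the truncated one.

**Lemma 1.** *Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of the block $M^{[d]}=(M_{ij})_{i,j\ge d}$. Then $\kappa_1<1$ and*

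$$\mathcal I_\infty-\mathcal I_d=-\tfrac12\sum_i\log(1-\kappa_i). \tag{3}$$

*Under $\mathbb P_\infty$, with $Z_i$ independent standard normal variables,*

$$L_d\overset{\rm law}{=}-\frac12\sum_i\Big[\log(1-\kappa_i)+\frac{\kappa_i}{1-\kappa_i}Z_i^2\Big],\qquad \mathbb E\|\hat x_d-\hat x_\infty\|^2\le\sigma_R^2\sum_i\frac{\kappa_i^2}{(1-\kappa_i)^2}. \tag{4}$$

*Proof.* Let $H'$ consist of the discarded columns, and let $B=\sqrt\tau\,S_\infty^{-1/2}H'$. Then $B^TB=M^{[d]}$ and $S_\infty^{-1/2}S_dS_\infty^{-1/2}=I_n-BB^T$, which is positive definite. One linear change of the data therefore turns $\mathbb P_\infty$ into $\mathcal N(0,I_n)$ and $\mathbb P_d$ into $\mathcal N(0,\mathrm{diag}(1-\kappa_i))$. This gives (3) and the law of $L_d$. Finally,

$$\hat x_\infty-\hat x_d=S_\infty^{-1/2}\big[(I_n-BB^T)^{-1}-I_n\big]S_\infty^{-1/2}Y,$$

and $S_\infty\ge I_n$. □

### 3.2 Earlier work

Chatterjee and Diaconis [6] related the cost of importance sampling to relative entropy. Agapiou et al. [1] related it to intrinsic dimensions, one of which is $\operatorname{tr}M$. Likelihood-informed subspaces [7], [11] reduce the state to the directions most affected by the data, and [2] bounds the error of selecting coordinates. These results apply to general models and are expressed through matrices such as $M$. They do not determine $M$ for (1), where the entries of $H$ span exponentially many scales.

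The closest mathematical work concerns random partitions. When $\Delta\to0$ with $T$ fixed, $\Delta H^TH$ tends to

$$G_{ij}=\frac{T^{i+j+1}}{i!\,j!\,(i+j+1)}.$$

This is a block of the operator that Borodin, Okounkov and Olshanski [4, §2.1] attach to the Plancherel measure. They express $G^2(I+G^2)^{-1}$ through Bessel functions and derive sine and Airy limits; see also Johansson [8]. That work suggested the form of our results. It concerns a different function of $G$ from the one in (2), and its formulas do not apply at a fixed sampling period.

Our proofs use an extremal problem for polynomials instead. Treating such problems by conformal maps and Faber polynomials is classical [13], and obtaining kernel limits from an extremal property is in the spirit of Lubinsky [9]. To our knowledge, the critical order and the limits below are new.

## 4 Analysis of the posterior covariance

### 4.1 The critical order

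Let $\overline{\mathbb D}$ be the closed unit disc, and put

$$E=\overline{\mathbb D}\cup\exp(\Delta\overline{\mathbb D})=\Big\{re^{i\alpha}:\ |\alpha|\le\pi,\ 0\le r\le \exp\sqrt{(\Delta^2-\alpha^2)_+}\Big\}.$$

Its boundary is a piecewise analytic Jordan curve. Let $\Phi$ map the exterior of $E$ conformally onto $\{|t|>1\}$, with $\Phi(\zeta)\sim\zeta/\operatorname{cap}E$ at infinity. Here $\operatorname{cap}E>1$ is the logarithmic capacity. The preimage of the exterior under $w\mapsto e^{\Delta w}$ is

$$U=\{w:\ \operatorname{Re}w>0,\ |w-2\pi ik/\Delta|>1\text{ for all }k\in\mathbb Z\}.$$

On $U$ define

$$\Gamma(w)=\log\Phi(e^{\Delta w}),\qquad \Gamma(1)=0,\qquad g=\operatorname{Re}\Gamma,$$

and extend $g$ continuously by zero outside $U$.

Let $\theta_0=\arcsin\min(1,\pi/\Delta)$. By reflection, $\Gamma$ is analytic across the arc $\{e^{i\theta}:|\theta|<\theta_0\}$, where we write $\Gamma(e^{i\theta})=i\eta(\theta)$. By symmetry, $\Gamma(e^z)$ is odd with real Taylor coefficients. We define $\delta$, $\gamma$, $\beta$ and $\ell$ by

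$$\Gamma(e^z)=\delta z+\frac{\gamma}{3}z^3+O(z^5),\qquad \beta=\frac{\eta(\theta_0^-)}{\pi},\qquad \ell=(\gamma n)^{1/3}. \tag{5}$$

The numbers $\delta,\gamma,\beta$ depend only on $\Delta$. We have $\beta\le1$, with equality exactly when $\Delta\ge\pi$.

**Lemma 2** (proved in Appendix A).

*(a) $|\Gamma'|\le4\Delta$ on $U$.*

*(b) For each $r>0$, $g(re^{i\theta})$ is even in $\theta$ and nonincreasing on $[0,\pi]$.*

*(c) $\Delta<\delta<2\Delta$ and $\gamma>0$. On $[0,\theta_0)$, $\eta'$ decreases strictly from $\delta$ to $0$.*

*(d) Let $\Delta_*=\Delta/(1+\Delta^2/12)$. As $\Delta\to0$, we have $\delta=2\Delta_*$, $\gamma=\Delta_*$ and $\beta=2\Delta_*/\pi$, each up to $O(\Delta^5)$.*

Let $\mathcal Q_n$ be the space of complex polynomials $q(\zeta)=\sum_{k=1}^nc_k\zeta^k$. Write

$$\tilde q(w)=q(e^{\Delta w})=\sum_{j\ge0}\tilde q_jw^j,\qquad \|q\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}\Big(|\tilde q(e^{i\theta})|^2+\tau^{-1}|q(e^{i\theta})|^2\Big)d\theta .$$

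Then $\tilde q_j=(H^Tc)_j$ and $\|q\|^2=c^*(HH^T+\tau^{-1}I_n)c$. By (2), every finitely supported real vector $b$ satisfies

$$b^TMb=\max_{q\in\mathcal Q_n,\ \|q\|=1}\Big|\sum_jb_j\tilde q_j\Big|^2. \tag{6}$$

The next two lemmas, proved in Appendix B, supply upper and lower bounds in (6).

**Lemma 3.** *Let $q\in\mathcal Q_n$ with $\|q\|=1$. Then $q=\sum_{l\ge0}a_l\Phi^{n-l}$ outside $E$, with $\sum|a_l|^2\le C$. Moreover,*

$$|\tilde q|\le C(1+g^{-1/2})e^{ng}\ \text{ on }U,\qquad |\tilde q|\le C\sqrt n\,e^{ng}\ \text{ on }\mathbb C.$$

**Lemma 4.** *Let $u_n$ be smooth functions supported in a fixed compact interval $J\subset(-\pi\beta,\pi\beta)$, with $|u_n|\le n^C$. Suppose that their Fourier coefficients on $[-\pi,\pi]$ satisfy*

$$\sum_{k\notin[cn,n]}(1+|k|)\,|\hat u_n(k)|=O(n^{-\infty}).$$

*Then there are $q_n\in\mathcal Q_n$ such that, uniformly for $|\theta|\le\pi$,*

$$\tilde q_n(e^{i\theta})=u_n(\eta(\theta))\,\mathbf 1_{|\theta|<\theta_0}+O(n^{-\infty}),\qquad q_n(e^{i\theta})=O(n^{-\infty}).$$

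### 4.2 Relationship between the posterior covariance and the order

The Airy kernel is $\mathsf A(x,y)=\int_0^\infty\mathrm{Ai}(x+t)\mathrm{Ai}(y+t)\,dt$.

**Proposition 1.** *If $(i_n-\delta n)/\ell\to x$ and $(j_n-\delta n)/\ell\to y$, with $x,y\in\mathbb R$, then*

$$\ell\,M_{i_nj_n}\longrightarrow\mathsf A(x,y).$$

*For all large $n$ and all $j\ge0$,*

$$\ell\,M_{jj}\le Ce^{-2(j-\delta n)/\ell}. \tag{7}$$

*Proof. Step 1: the bound (7).* Let $\|q\|=1$, $x=(j-\delta n)/\ell$ and $R=\tilde q\,e^{-n\Gamma}$. By (5), for small $a>0$ and $\theta$,

$$g(e^{a+i\theta})=\delta a-\gamma a\theta^2+O(a^3+a\theta^4).$$

Fix a small $\theta_1>0$. For $z=1+iy$ with $|y|\le\theta_1\ell$ and $n$ large, it follows that

$$g(e^{z/\ell})\ge\frac{\delta}{2\ell},\qquad ng(e^{z/\ell})-\frac j\ell\le C-x-\frac{y^2}2 .$$

Apply Cauchy's formula on the circle $|w|=e^{1/\ell}$. The part $|\arg w|\ge\theta_1$ is bounded using Lemma 2(b) and the second bound of Lemma 3. We obtain

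$$\ell^{1/2}\tilde q_j=\frac1{2\pi}\int_{|y|\le\theta_1\ell}\ell^{-1/2}R(e^{z/\ell})\,e^{n\Gamma(e^{z/\ell})-jz/\ell}\,dy+O\big(e^{-x-c\ell^2}\big). \tag{8}$$

By the first bound of Lemma 3, the integrand is at most $Ce^{-x-y^2/2}$ in modulus. Now (6) gives (7).

Next fix real numbers $b_1,\dots,b_r$ and indices $j_1,\dots,j_r$, depending on $n$, with $(j_i-\delta n)/\ell\to x_i$. Let $b$ be the vector with weight $b_i$ at $j_i$, and let $f(t)=\sum b_i\mathrm{Ai}(x_i+t)$. By polarization, it suffices to prove that

$$\ell\,b^TMb\to\|f\|_2^2,$$

where $\|\cdot\|_2$ is the norm of $L^2(0,\infty)$.

*Step 2: lower bound.* Take $0\ne\psi\in C_c^\infty(0,\infty)$, and let $\widehat\psi(y)=\int\psi(t)e^{-ity}dt$. Let $\chi$ be a smooth cutoff, equal to $1$ near $0$ and supported in $(-\pi\beta,\pi\beta)$. Put

$$u_n(\alpha)=\ell^{1/2}e^{in\alpha}\chi(\alpha)\,\widehat\psi(\ell\alpha/\delta).$$

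Since $\widehat\psi$ is a Schwartz function, removing $\chi$ changes this function and each of its derivatives by $O(n^{-\infty})$ in $L^1(\mathbb R)$. The same holds without the factor $e^{in\alpha}$. Fourier inversion gives, for $l\in\mathbb Z$,

$$\hat u_n(n-l)=\delta\ell^{-1/2}\psi(l\delta/\ell)+O(n^{-\infty})(1+|l|)^{-3}. \tag{9}$$

Thus Lemma 4 provides polynomials $q_n$. Substituting $\theta=y/\ell$ and using dominated convergence, we get

$$\lim\|q_n\|^2=\lim\frac1{2\pi}\int_{-\theta_0}^{\theta_0}|u_n(\eta(\theta))|^2d\theta=\|\psi\|_2^2, \tag{10}$$

$$\ell^{1/2}(\tilde q_n)_{j_i}\to\frac1{2\pi}\int_{\mathbb R}\widehat\psi(y)e^{-iy^3/3-ix_iy}dy=\int_0^\infty\psi(t)\mathrm{Ai}(x_i+t)\,dt .$$

So $\liminf\ell\,b^TMb\ge|\int\psi f|^2/\|\psi\|_2^2$. The supremum over $\psi$ is $\|f\|_2^2$.

*Step 3: upper bound.* Let $q$ attain the maximum in (6), and let $a_l$ be as in Lemma 3. The step functions

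$$v_n(t)=\delta^{-1}\ell^{1/2}a_{\lfloor\ell t/\delta\rfloor}$$

are bounded in $L^2(0,\infty)$. Pass to a subsequence that realizes $\limsup\ell\,b^TMb$ and along which $v_n$ has a weak limit $v$. For fixed $z=1+iy$,

$$\ell^{-1/2}R(e^{z/\ell})=\int_0^\infty v_n(t)e^{-\lfloor\ell t/\delta\rfloor\Gamma(e^{z/\ell})}dt\to\int_0^\infty v(t)e^{-tz}dt,$$

because the exponential converges to $e^{-tz}$ in $L^2(0,\infty)$. Also $n\Gamma(e^{z/\ell})-j_iz/\ell\to z^3/3-x_iz$. We apply dominated convergence in (8), together with the formula $\mathrm{Ai}(x)=\frac1{2\pi}\int e^{z^3/3-xz}dy$. This gives

$$\ell^{1/2}\sum_ib_i\tilde q_{j_i}\to\int_0^\infty vf .$$

It remains to show that $\|v\|_2\le1$. With $u_n$ as in Step 2, Parseval's identity reads

$$\sum_{l\ge0}a_l\,\overline{\hat u_n(n-l)}=\frac1{2\pi}\int_{-\theta_0}^{\theta_0}\tilde q(e^{i\theta})\,\overline{u_n(\eta(\theta))}\,\eta'(\theta)\,d\theta .$$

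By (9), the left side tends to $\delta\int v\bar\psi$. Since $0<\eta'\le\delta$ and $\|q\|=1$, (10) bounds the modulus of the right side by $\delta\|\psi\|_2+o(1)$. As $\psi$ is arbitrary, $\|v\|_2\le1$. □

For $0<x<\delta$, let $\theta_x\in(0,\theta_0)$ be the solution of $\eta'(\theta_x)=x$.

**Proposition 2.** *If $j/n\to x\in(0,\delta)$ and $k\in\mathbb Z$ is fixed, then*

$$M_{j,j+k}\longrightarrow\frac{\sin(k\theta_x)}{\pi k},$$

*the limit being $\theta_x/\pi$ for $k=0$. Moreover, $\operatorname{tr}M=\beta n+o(n)$. For each $\varepsilon\in(0,1)$, the number of eigenvalues of $M$ above $\varepsilon$ is $\beta n+o(n)$.*

*Proof.* Let $b$ have fixed real weights $b_k$ at finitely many positions $j+k$, and put $B(w)=\sum b_kw^{-k}$. For the first claim it suffices to prove

$$b^TMb\to\frac1{2\pi}\int_{-\theta_x}^{\theta_x}|B(e^{i\theta})|^2d\theta. \tag{11}$$

The linear form in (6) is $\frac1{2\pi i}\oint\tilde q(w)B(w)w^{-j-1}dw$.

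For the upper bound, fix $\theta'\in(\theta_x,\theta_0)$. The radial derivative of $g$ at $e^{i\theta'}$ is $\eta'(\theta')\in(0,x)$. So there are $a,c>0$ with

$$ct\le g(e^{t\pm i\theta'})\le(x-2c)t\qquad(0\le t\le a).$$

Replace the part $|\arg w|\ge\theta'$ of the unit circle by two radial segments and an arc of radius $e^a$. Let $\|q\|=1$. By Lemmas 2(b) and 3, the arc contributes $O(\sqrt n\,e^{-cna})$. The segments contribute at most $C\int_0^at^{-1/2}e^{-cnt}dt=O(n^{-1/2})$. Apply the Cauchy–Schwarz inequality on the remaining arc, and let $\theta'\downarrow\theta_x$.

For the lower bound, take a smooth cutoff $\chi$ supported in $(-\theta_x,\theta_x)$. Define $u_n$ by

$$u_n(\eta(\theta))=e^{ij\theta}\,\overline{B(e^{i\theta})}\,\chi(\theta).$$

The integral giving $\hat u_n(k)$ has phase $j\theta-k\eta(\theta)$. On the support of $\chi$ we have $x+c\le\eta'\le\delta$ for some $c>0$. Hence, for $k\notin[xn/(2\delta),n]$ and $n$ large, the derivative of the phase is at least $c'(n+|k|)$ in modulus. Repeated integration by parts verifies the hypothesis of Lemma 4. Then (6) gives

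$$\liminf b^TMb\ge\frac1{2\pi}\,\frac{\big(\int|B|^2\chi\big)^2}{\int|B|^2\chi^2}.$$

Letting $\chi$ increase to the indicator of $(-\theta_x,\theta_x)$ proves (11).

By (7), the indices $j\ge\delta n$ contribute $O(1)$ to the trace. Bounded convergence then gives

$$\frac{\operatorname{tr}M}n\to\frac1\pi\int_0^\delta\theta_x\,dx=\frac1\pi\int_0^{\theta_0}\eta'=\beta .$$

Since $\sum_k(\sin k\theta/\pi k)^2=\theta/\pi$, Fatou's lemma gives $\liminf n^{-1}\operatorname{tr}M^2\ge\beta$. Thus $\operatorname{tr}(M-M^2)=o(n)$, and the eigenvalue count follows. □

### 4.3 Truncation and the number of particles

We use these facts about the Airy kernel [12]. It defines an orthogonal projection of infinite rank on $L^2(\mathbb R)$. Its restriction $\mathsf A_s$ to $(s,\infty)$ is trace class, with eigenvalues $1>\kappa_1(s)\ge\kappa_2(s)\ge\cdots$. The Tracy–Widom distribution function is $F_2(s)=\prod_i(1-\kappa_i(s))$.

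**Proposition 3.** *Let $d=d_n$ and $s_n=(d-\delta n)/\ell$.*

*(i) If $s_n\to s\in\mathbb R$, then*

$$\mathcal I_\infty-\mathcal I_d\longrightarrow-\tfrac12\log F_2(s).$$

*Under $\mathbb P_\infty$, $L_d$ converges in law to*

$$L(s)=-\frac12\log F_2(s)-\frac12\sum_i\frac{\kappa_i(s)}{1-\kappa_i(s)}Z_i^2,$$

*and $V_d\to\mathbb E(1-e^{L(s)})_+\in(0,1)$.*

*(ii) $V_d\to0$ if and only if $s_n\to+\infty$. In that case $\mathcal I_\infty-\mathcal I_d\to0$, and $\mathbb E\|\hat x_d-\hat x_\infty\|^2\to0$ under $\mathbb P_\infty$.*

*(iii) $V_d\to1$ if and only if $s_n\to-\infty$.*

*Proof.* Suppose that $s_n\to s$. The kernel $\ell M_{d+\lfloor\ell x\rfloor,\,d+\lfloor\ell y\rfloor}$ on $(0,\infty)^2$ has the same nonzero eigenvalues as $M^{[d]}$. By Proposition 1, it converges pointwise to $\mathsf A(s+x,s+y)$. It is bounded by $Ce^{-x-y}$, by (7) and $M_{ij}^2\le M_{ii}M_{jj}$. So it converges in Hilbert–Schmidt norm, and the traces converge.

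Each ordered eigenvalue therefore converges. Since the sums also converge, Scheffé's lemma gives $\sum_i|\kappa_i-\kappa_i(s)|\to0$. As $\kappa_1(s)<1$, we may pass to the limit in (3), in (4), and in the identity $V_d=\mathbb E_\infty(1-e^{L_d})_+$. The limit of $V_d$ lies in $(0,1)$ because $L(s)$ is finite almost surely and negative with positive probability. This proves (i).

If $s_n\to+\infty$, then (7) gives $\sum\kappa_i\le Ce^{-2s_n}\to0$. Lemma 1 yields all the conclusions of (ii).

Now let $s_n\to-\infty$. The Hellinger affinity of $\mathbb P_d$ and $\mathbb P_\infty$ bounds $1-V_d$, so

$$1-V_d\le\prod_i\frac{(1-\kappa_i)^{1/4}}{(1-\kappa_i/2)^{1/2}}\le\exp\Big(-\frac1{16}\|M^{[d]}\|_{\rm HS}^2\Big).$$

The Hilbert–Schmidt norm is nonincreasing in $d$. Its lower limit is thus at least $\|\mathsf A_s\|_{\rm HS}$ for every $s$, and this tends to infinity as $s\to-\infty$. Hence $V_d\to1$.

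The converses in (ii) and (iii) follow by taking subsequences along which $s_n$ converges in $[-\infty,+\infty]$. □

We can now evaluate truncation as a way of saving particles.

**Proposition 4.** *Let $d=d_n\le\infty$ satisfy $\limsup V_d<1$, and let $t_n\to\infty$. Run the particle approximation for the model of order $d$ on data from the full model. Then, in probability,*

$$e_N\to1\ \text{ if }\ \log N\le\mathcal I_\infty-t_n\sqrt n,\qquad e_N\to0\ \text{ if }\ \log N\ge\mathcal I_\infty+t_n\sqrt n .$$

*This threshold does not depend on $d$, and $\mathcal I_\infty=\frac{n^2}2\log\operatorname{cap}E+O(n\log n)$.*

*Proof.* By Proposition 3, $s_n$ is bounded below. Hence $0\le\mathcal I_\infty-\mathcal I_d\le C$, and $L_d$ is tight under $\mathbb P_\infty$. Tightness implies that events of vanishing $\mathbb P_d$-probability have vanishing $\mathbb P_\infty$-probability. So we may assume that the data come from the model of order $d$.

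We now use the argument of [6]. Let $\rho$ be the density of the posterior with respect to the prior. Under the joint law of state and data, canonical coordinates give

$$\log\rho=\mathcal I_d+\tfrac12\sum_{i\le n}r_i(Z_i^2-Z_i'^2),$$

with canonical correlations $r_i\in[0,1]$ and independent standard normal $Z_i,Z_i'$. The variance is at most $n$. With $\lambda=t_n\sqrt n/2$, the posterior mass $\varepsilon_n$ of $\{|\log\rho-\mathcal I_d|>\lambda\}$ therefore tends to zero in probability.

The set $\{\log\rho\ge\mathcal I_d-\lambda\}$ has prior mass at most $e^{\lambda-\mathcal I_d}$. In the first case it contains a particle with probability at most $Ce^{-\lambda}$. Taking its indicator as $\phi$ gives $e_N\ge1-\varepsilon_n-Ce^{-\lambda}$.

In the second case, split $\rho$ according to whether it exceeds $e^{\mathcal I_d+\lambda}$. The unnormalized estimator $N^{-1}\sum\rho(\xi^i)\phi(\xi^i)$, where the $\xi^i$ are the particles, has mean absolute error at most $e^{-\lambda/2}+2\varepsilon_n$. Applying this also to $\phi=1$ gives $e_N\le2e^{-\lambda/2}+4\varepsilon_n$.

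Finally, Gram–Schmidt orthogonalization gives $\det S_\infty=\prod_{k=1}^n\tau\mu_k^2$, where $\mu_k$ is the least norm of a monic polynomial of degree $k$ in $\mathcal Q_k$. Such a polynomial has $a_0=(\operatorname{cap}E)^k$, so Lemma 3 gives $\mu_k\ge c(\operatorname{cap}E)^k$. The Faber polynomial $\Pi_k$ of Appendix B gives the competitor $(\operatorname{cap}E)^k(\Pi_k-\Pi_k(0))$. By (13), $\mu_k\le Ck(\operatorname{cap}E)^k$. Summing logarithms completes the proof. □

### 4.4 Discussion

There are three natural counts of the dimensions that matter. The data inform about $\beta n$ *directions*. Reproducing the law of the data takes about $\delta n$ *coordinates*. Making the neglected terms small takes about $eT$ coordinates. For small $\Delta$, these counts are close to

$$\frac{2T}{\pi},\qquad 2T,\qquad eT .$$

The gap between the first two reflects the fact that the informed directions are not coordinates. A derivative of order $xn$ keeps the fraction $1-\theta_x/\pi>1/2$ of its prior variance, although $\beta n+o(n)$ linear combinations are learned almost perfectly. The middle count matches the edge $2T$ of the Plancherel measure in [4].

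Between the last two counts, the neglected terms are exponentially large and yet cannot be detected. On the sampling grid, they are imitated by a change in the retained derivatives that the prior finds plausible.

The variances $\sigma_Q^2$ and $\sigma_R^2$ appear in none of the limits of Propositions 1–3. The reason is geometric. The set $\exp(\Delta\overline{\mathbb D})$ is the spectrum of the transition operator of the full model, and the unit disc comes from the measurement noise. The critical order is decided near the outermost point $e^\Delta$ of $E$, away from the unit circle, which alone carries the weight $\tau^{-1}$.

The infinite order of the reference model is only a convenience. If $(D-\delta n)/\ell\to\infty$, then (7) and the proof of Lemma 1 give $S_\infty^{-1}\le S_D^{-1}\le(1+o(1))S_\infty^{-1}$. Also $V_D\to0$ and $\mathcal I_\infty-\mathcal I_D\to0$. The kernel limits and the truncation threshold therefore hold with order $D$ as the reference. When $\Delta\le1/2$ we have $\delta<1$, so one can take $D=n$, the largest order considered in [5].

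### 4.5 Numerical values

The table evaluates the approximations of Lemma 2(d); it does not report simulations. Its first row uses the values of $\Delta$ and $n$ from Figure 2 of [5].

| $\Delta$ | $n$ | $\beta n$ | $\delta n$ | $\ell$ | $eT$ |
|---|---|---|---|---|---|
| 0.5 | 20 | 6.2 | 19.6 | 2.1 | 27.2 |
| 0.1 | 1000 | 63.6 | 199.8 | 4.6 | 271.8 |

In the second row, the first term neglected at the critical order $d=200$ has standard deviation about $10^{25}\sigma_Q$ at the final time.

## 5 Conclusion

In the linear tracking model with an i.i.d. Gaussian prior, the derivatives that can be discarded without statistical effect are those beyond order $\delta n$, up to a Tracy–Widom window of width $n^{1/3}$. Discarding them shortens the state vector, but it does not move the threshold for particles drawn from the prior. A truncation that does move this threshold is detected by the data.

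The results assume deterministic dynamics and fixed $\Delta,\sigma_Q,\sigma_R$. They do not cover process noise, and Proposition 4 does not cover proposals that depend on the observations.

## Appendix A

We prove Lemma 2. Write $w=x+iy$. The function $g$ is positive and harmonic on $U$, vanishes on $\partial U$, and has period $2\pi i/\Delta$. Also $g-\Delta x$ is bounded on $U$. The maximum principle for bounded harmonic functions gives

$$\Delta(x-1)\le g(w)\le\Delta\operatorname{Re}(w-1/w)\qquad(w\in U). \tag{12}$$

**(a)** The upper bound in (12) is at most $\Delta\min(x,2(|w|-1))$. By periodicity, $g(w)\le2\Delta\operatorname{dist}(w,\partial U)$. Harnack's gradient estimate gives

$$|\Gamma'|=|\nabla g|\le\frac{2g}{\operatorname{dist}(w,\partial U)}\le4\Delta .$$

**(b)** Evenness follows from symmetry. The function $\omega=\partial_\theta g=xg_y-yg_x$ is harmonic on $U\cap\{y>0\}$, and it is $O(|w|)$ by (a). Away from corners and cusps, its boundary values are as follows.

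- On the real axis, $\omega=0$.
- On the imaginary axis, $\omega=-yg_x\le0$.
- On the circle with centre $ih$, where $h\ge0$, we have $\nabla g=|\nabla g|(x,y-h)$. Hence $\omega=-hx|\nabla g|\le0$.

The exceptional boundary points are isolated, and $\omega$ is bounded near them. The domain lies in a quadrant, so the Phragmén–Lindelöf principle gives $\omega\le0$. Since $g$ is continuous and vanishes outside $U$, (b) follows.

**(c)** Both inequalities in (12) are equalities at $w=1$, and neither is an identity. Hopf's lemma gives $\Delta<\delta<2\Delta$.

Near $z=0$ we have $\omega(e^z)=-\operatorname{Im}\frac d{dz}\Gamma(e^z)$. The even function $\frac d{dz}\Gamma(e^z)$ is not constant, because $\delta\log|w|$ is not periodic. Let $c_kz^{2k}$ be its first nonconstant term. Since $\omega\le0$, we must have $c_k\operatorname{Im}z^{2k}\ge0$ for $0<\arg z<\pi/2$. This forces $k=1$ and $\gamma=c_1>0$.

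On the arc $0<\theta<\theta_0$ we have $\omega=0$, so $\eta''=\partial_r\omega\le0$. As $\eta'$ is analytic and nonconstant, it decreases strictly. If $\Delta\le\pi$, then (12) gives $0\le\eta'(\theta)\le2\Delta\cos\theta$, which tends to zero at $\theta_0=\pi/2$. If $\Delta>\pi$, then $U$ has a corner of opening $\pi-2\theta_0\in(0,\pi)$ at $e^{i\theta_0}$, between two circular arcs. At such a corner the derivative of a conformal map onto a half-plane tends to zero [10, Theorem 3.9].

**(d)** Put

$$g_0(w)=\operatorname{Re}\Big[\Delta w-\frac{\Delta_*\Delta}2\coth\frac{\Delta w}2\Big].$$

This function is periodic and harmonic on $U$, and it vanishes on the straight parts of $\partial U$. On $1\le|w|\le2$ it equals $\Delta_*\operatorname{Re}(w-1/w)+O(\Delta^5)$. So $g-g_0=O(\Delta^5)$ on $\partial U$, and hence on $U$.

Thus $g-\Delta_*\operatorname{Re}(w-1/w)$ is $O(\Delta^5)$ on the right half of this annulus. It vanishes on the inner arc and on the imaginary axis. By reflection, each of its derivatives is $O(\Delta^5)$ on the arc. Therefore $\eta(\theta)=2\Delta_*\sin\theta+O(\Delta^5)$, together with its derivatives. Comparing with $\eta(\theta)=\delta\theta-\gamma\theta^3/3+\cdots$ proves (d). □

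## Appendix B

Write $\Psi=\Phi^{-1}$.

**Proof of Lemma 3.** The function $q/\Phi^n$ is analytic outside $E$, including at infinity, and continuous up to $\partial E$. This gives the expansion, with

$$\sum|a_l|^2=\frac1{2\pi}\int_{-\pi}^\pi|q(\Psi(e^{i\alpha}))|^2d\alpha .$$

One period of $\partial U$ consists of an arc of the unit circle and, if $\Delta<\pi$, segments of the imaginary axis. The map $e^{\Delta w}$ sends these segments into the unit circle. On $\partial U$ we have $d\alpha=|\Gamma'||dw|\le4\Delta|dw|$. Hence $\sum|a_l|^2\le C\|q\|^2$.

The Cauchy–Schwarz inequality gives $|\tilde q|\le C(1-e^{-2g})^{-1/2}e^{ng}$ on $U$. This implies the first bound, and the second where $g\ge1/n$. Where $g<1/n$, apply the maximum principle to $q$ inside the curve $|\Phi|=e^{1/n}$. □

**Proof of Lemma 4.** For $k\ge0$, the Faber polynomial $\Pi_k$ is the polynomial part of $\Phi^k$ at infinity. Put $\Pi_k=0$ for $k<0$. For $\zeta\in E$ and $r>1$,

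$$\Pi_k(\zeta)=\frac1{2\pi i}\oint_{|t|=r}\frac{t^k\Psi'(t)}{\Psi(t)-\zeta}\,dt .$$

Koebe's one-quarter theorem gives $|\Psi(t)-\zeta|\ge(r-1)|\Psi'(t)|/4$. Taking $r=1+1/(k+1)$, we get

$$\sup_E|\Pi_k|\le4e(k+1). \tag{13}$$

If $\zeta$ is interior to $E$, we may take $r=1$, because $\partial E$ is rectifiable.

Put $f_n=\sum_{k=0}^n\hat u_n(k)\Pi_k$. By (13) and the hypothesis, uniformly in the interior of $E$,

$$f_n(\zeta)=\frac1{2\pi}\int_Ju_n(\alpha)\frac{t\Psi'(t)}{\Psi(t)-\zeta}\,d\alpha+O(n^{-\infty}),\qquad t=e^{i\alpha}. \tag{14}$$

Choose a compact interval $J'\subset(-\pi\beta,\pi\beta)$ containing $J$ in its interior. The arc $\Psi(e^{iJ'})$ is disjoint from the compact set

$$E_0=\overline{\mathbb D}\cup\{\exp(\Delta e^{i\theta}):\theta_0\le|\theta|\le\pi\}.$$

Indeed, if $|\theta|<\theta_0$, then $\exp(\Delta e^{i\theta})$ has modulus greater than one. Its other preimages $e^{i\theta}+2\pi ik/\Delta$ lie outside $\overline{\mathbb D}$, because $|\sin\theta|<\pi/\Delta$. By reflection, $\Psi$ extends univalently to a neighbourhood of the closure of an open set $W\supset e^{iJ'}$. We choose $W$ so small that $\Psi(W)\cap E_0=\emptyset$.

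Any function with uniformly bounded derivatives of each order on $J'$ has integral $O(n^{-\infty})$ against $u_n$. To see this, multiply it by a cutoff and use Parseval's identity, the coefficients of $u_n$ below $cn$ being negligible.

If $\zeta\notin\Psi(W)$, the kernel in (14) is such a function, so $f_n(\zeta)=O(n^{-\infty})$. If $\zeta=\Psi(t_0)$ with $t_0\in W$ and $|t_0|<1$, the kernel is $t/(t-t_0)$ plus such a function. Hence

$$f_n(\zeta)=\sum_{k\ge0}\hat u_n(k)t_0^k+O(n^{-\infty}).$$

These estimates are uniform, so they extend to $\partial E$ by continuity. We conclude that $f_n(\Psi(e^{i\alpha}))=u_n(\alpha)+O(n^{-\infty})$ for all $\alpha$, and that $f_n=O(n^{-\infty})$ on $E_0$. Since $0\in E_0$, the polynomial $q_n=f_n-f_n(0)$ has the required properties. □
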